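# Minimizing Geodesics and Stochastic Optimization in the Steklov–Poincaré Shape Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the manifold of $N$ disjoint smooth obstacles in a smooth, bounded, simply connected plane domain. It carries the Steklov–Poincaré metric of linear elasticity with constant Lamé parameters. We prove that every shape has a $C^\infty$-neighborhood in which any two shapes are joined by a unique shortest path, and that this path is a smooth geodesic. The injectivity radius of the manifold is nevertheless zero, so a central hypothesis in the convergence theory of the stochastic augmented Lagrangian method fails. We prove a substitute. If the initial momentum extends to small Lipschitz functions supported in a fixed compact set, then the geodesic exists for unit time, and the smallness threshold does not depend on the shape. Consequently, for a class of volume-type functionals and suitable step sizes and iteration limits, the method is well defined and its Lagrangian gradients tend to zero almost surely, with no assumption on the iterates. The class contains a Stokes–Brinkman tracking problem. No-slip obstacles and the exact perimeter are not covered.

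**AMS subject classifications.** 49Q10, 58B20, 58E10, 35Q35, 90C15

## 1 Introduction

This paper concerns the geometry behind Riemannian methods for the shape optimization problem

$$\min_{u\in\mathcal U}\ \{j(u):=\mathbb E[J(u,\xi)]\}\quad\text{s.t.}\quad \mathbf h(u)\in\mathcal C. \tag{P}$$

Here $\mathcal U$ is a manifold of smooth plane shapes, $\xi$ is a random vector, and the closed convex cone $\mathcal C\subset\mathbb R^n$ encodes equality and inequality constraints. Descent directions are commonly computed by solving an elasticity problem whose load is the shape derivative. Schulz, Siebenborn, and Welker [22] identified these directions as gradients for the *Steklov–Poincaré metric*.

Geiersbach, Suchan, and Welker [16], building on [15], proposed a stochastic augmented Lagrangian method for (P) that moves along geodesics. Their analysis needs a connected manifold with a nondegenerate distance, a positive injectivity radius, and minimizing geodesics between nearby points. They leave open whether the Steklov–Poincaré manifold has these properties. Other convergence results restrict the shapes to convex domains of bounded curvature [11] or assume a sufficient decrease condition [25].

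The difficulty is the low order of the metric, which is induced by the $H^1$-norm of ambient velocity fields. The usual existence theory for shortest paths needs an ambient norm that controls the Lipschitz constant [24], or at least two derivatives along the curve [8]. For weak metrics the distance may even vanish identically [21]. Geodesics of a related viscous metric were computed in [23], and the Hamiltonian equations for momenta concentrated on curves go back to [18]. We know of no earlier proof that nearby shapes are joined by a shortest Steklov–Poincaré path.

We work in a smooth hold-all domain with constant Lamé parameters and obtain four results.

1. Any two shapes in a small $C^\infty$-neighborhood of a given shape are joined by a smooth geodesic that is the unique shortest path. It minimizes even among evolutions of measurable sets (Theorem 2.1).
2. The existence time of a geodesic is bounded below in terms of the Lipschitz norm and the compact support of an extension of its momentum. The bound does not involve the curvature, length, or mutual distance of the curves (Theorem 2.2).
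3. The injectivity radius of the manifold, that is, its infimum over all shapes, is zero (Theorem 2.3). For these metrics, the question of [16] thus has a negative answer.
4. The second result can replace the injectivity radius. For functionals with a uniform first-order expansion in $H^{-1}$, we prove an efficiency estimate and almost sure asymptotic stationarity for the method of [16] (Theorems 3.1 and 3.2).

The main observation is that the Hamiltonian is quadratic in the indicator function $\chi$ of the shape, with leading term $\frac12\int p^2\chi^2$. Since $\chi^2=\chi$, this term is linear, and the remainder turns out to be two orders smoother.

We combine this with several known ideas. The comparison of actions over short times follows Brenier [7]. We measure errors by the distance-weighted symmetric difference of [2], as in the relative entropy method of [14]. The proof of Theorem 2.2 adapts the theory of vortex and aggregation patches [4, 5, 10] and estimates with loss of regularity [3]. Smoothness is obtained from equivariance, as in [9, 13].

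Section 2 develops the geometry. Section 3 applies it to (P), and Section 4 discusses the scope of the results.

## 2 Geometric Approach

After fixing notation, we derive the geodesic equation from an energy identity. The same identity gives minimality. We then turn to the existence time and the injectivity radius.

### 2.1 Background and Notation

Let $D\subset\mathbb R^2$ be a bounded, simply connected domain with smooth boundary. The manifold $\mathcal U\subset B_e(S^1,\mathbb R^2)^N$ consists of all $u=(u_1,\dots,u_N)$, where $u_i=\partial D_i$ are smooth Jordan curves and the sets $\overline{D_i}\subset D$ are disjoint. We also write $u$ for the union of the curves and $\mathbf n$ for the outer normal. Let $\chi_i$ be the indicator function of $D_i$, and put $\boldsymbol\chi=(\chi_i)$ and $\chi=\sum_i\chi_i$. Tangent vectors are normal velocities $\beta\in C^\infty(u)$. *Piecewise* regularity means regularity up to the boundary in each component of $D\setminus u$.

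Fix $\kappa>0$. On $H_0^1(D,\mathbb R^2)$, let

$$a(V,W)=\int_D\operatorname{div}V\operatorname{div}W+\kappa\operatorname{curl}V\operatorname{curl}W,\qquad \|V\|_a^2=a(V,V).$$

With $\kappa=\hat\mu/(\hat\lambda+2\hat\mu)$, this is the elasticity form with Lamé parameters $\hat\lambda,\hat\mu$, divided by $\hat\lambda+2\hat\mu$. For a function $P$ on $u$, define $V_P\in H^1_0$ and $S_uP$ by

$$a(V_P,W)=\int_uP\,W\cdot\mathbf n\,ds\quad\forall W\in H_0^1,\qquad S_uP=V_P\cdot\mathbf n .$$

We fix the Hölder exponent $\alpha=1/4$, write $\|\cdot\|_r$ for the $L^r(D)$-norm, and use three classical facts.

* **(F1)** Consider a strongly elliptic system in divergence form that is coercive on $H^1_0$ and has coefficients in $C^{k,\alpha}(\overline D)$, $k\ge0$. Let its right-hand side be $W\mapsto\int_DF:\nabla W+\int_uf\cdot W$, with $F$ piecewise $C^{k,\alpha}$ and $f\in C^{k,\alpha}(u)$. Then the solution is piecewise $C^{k+1,\alpha}$, with the corresponding estimate [1, 12].
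* **(F2)** The single layer operator $S_u$ is positive and elliptic of order $-1$. It is therefore an isomorphism $C^{k,\alpha}(u)\to C^{k+1,\alpha}(u)$ for every $k\ge0$ [19].
* **(F3)** The Calderón–Zygmund inequality $\|\nabla W\|_r\le Cr(\|\operatorname{div}W\|_r+\|\operatorname{curl}W\|_r)$ holds for $W\in H_0^1$ and $2\le r<\infty$.

The *momentum* of $\beta$ is $P=S_u^{-1}\beta$, and the Steklov–Poincaré metric is

$$\mathcal G_u(\beta,\beta)=\int_u\beta P\,ds=\|V_P\|_a^2 .$$

For $N>1$, this is the coupled metric defined by the all-at-once deformation equation used in [16].

Along a path we write $V=V_P$. The energy of the path is $\mathcal E(V)=\frac12\int_0^1\|V\|_a^2\,dt$. A *geodesic* is a smooth path that is critical for the energy under smooth variations with fixed ends. Varying the time parametrization shows that it has constant speed. As in [16], $i_u$ is the supremum of all $r$ such that $\exp_u$ is a diffeomorphism on the ball of radius $r$ in $T_u\mathcal U$, and $i(\mathcal U)=\inf_ui_u$.

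For $g\in L^2(D)$, let $\psi\in H^2\cap H_0^1$ solve $\Delta\psi=g$, and set $\|g\|_{-1}=\|\nabla\psi\|_2$. Along a path, $\frac{d}{dt}\int f\chi_i=\int\chi_i\operatorname{div}(fV)$ for $f\in H_0^1$. Hence the geodesic distance satisfies

$$\|\tilde{\boldsymbol\chi}-\boldsymbol\chi\|_{-1}\le C\,\mathrm d(u,\tilde u) \tag{1}$$

and is nondegenerate. The manifold is connected, because any two configurations of $N$ disjoint smooth discs in $D$ are isotopic.

For Lipschitz $p$ and $g\in L^2$, define $V(p,g)\in H_0^1$ by

$$a(V(p,g),W)=\int_Dg\operatorname{div}(pW)\quad\forall W\in H^1_0 .$$

We call $\mathbf p=(p_1,\dots,p_N)$ an *extension* of $P$ if $p_i=P$ on $u_i$ for each $i$. In that case $V_P=\sum_iV(p_i,\chi_i)=:V(\mathbf p,\boldsymbol\chi)$.

**Lemma 2.1.** *Let $\mathbf p$ be Lipschitz and supported in a compact set $K\subset D$. Put $V=V(\mathbf p,\boldsymbol\chi)$ and $\sigma=\operatorname{div}V-\mathbf p\cdot\boldsymbol\chi$. Then*

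$$\|\sigma\|_{W^{1,q}}+\|\operatorname{curl}V\|_{W^{1,q}}\le C\|\mathbf p\|_{W^{1,q}},\qquad4\le q\le8,$$

*where $C$ depends only on $D,\kappa,N,K$.*

*Proof.* Testing with $V$ gives $\|V\|_a\le C\|\mathbf p\|_{W^{1,4}}$. With $F=\sum_i\chi_i\nabla p_i$, the equation reads

$$\int\sigma\operatorname{div}W+\kappa\operatorname{curl}V\operatorname{curl}W=\int F\cdot W.$$

Testing with gradients and rotated gradients gives $\Delta\sigma=-\operatorname{div}F$ and $\kappa\Delta\operatorname{curl}V=-\operatorname{curl}F$. Interior $L^q$ estimates prove the claim on a fixed neighborhood of $K$. Outside $K$, the field $V$ solves the homogeneous Lamé system and vanishes on $\partial D$. Its $C^2$-norm outside that neighborhood is therefore at most $C\|V\|_a$. ∎

In particular, $\sigma$ is continuous. The inner trace of $\operatorname{div}V_P$ on $u$ exceeds the outer trace by $P$, and the mean of the two is

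$$\langle\operatorname{div}V_P\rangle=\sigma+P/2. \tag{2}$$

Let $\mathbb S$ be the disjoint union of $N$ circles, with angle variable $\theta$. Let $\mathcal O^k\subset C^{k+1,\alpha}(\mathbb S,\mathbb R^2)$ be the open set of positively oriented embeddings that bound disjoint closed discs in $D$. We identify functions on $z(\mathbb S)$ with functions on $\mathbb S$.

**Lemma 2.2.** *For every $k\ge0$, the map*

$$(z,P)\mapsto(V_P\circ z,\ \langle\operatorname{div}V_P\rangle\circ z)$$

*is smooth from $\mathcal O^k\times C^{k,\alpha}$ to $C^{k+1,\alpha}\times C^{k,\alpha}$. Locally uniformly in $z$, the piecewise $C^{k+1,\alpha}$-norm of $V_P$ is at most $C\|P\|_{C^{k,\alpha}}$.*

*Proof.* Fix $z_*\in\mathcal O^k$ and a smooth $z_r$ that is $C^1$-close to it. Cutting off $z_r-z_*$ in a collar of $z_*$ and inverting gives a $C^{k+1,\alpha}$-diffeomorphism $\Phi_*$ of $\overline D$ with $\Phi_*\circ z_r=z_*$. Put $\Phi=\Phi_*+\operatorname{Ext}(z-z_*)$, where $\operatorname{Ext}$ extends functions constantly along the normals of $z_r$ and multiplies by a cutoff.

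The field $V_P\circ\Phi$ solves a system with the fixed interface $z_r$. Its coefficients and right-hand side depend smoothly on $(z,P)$ in $C^{k,\alpha}$. By (F1), the operator is an isomorphism from the piecewise $C^{k+1,\alpha}$ fields in $H_0^1$ onto the space of right-hand sides described there. Inversion of operators and taking traces are smooth, which proves the claims. ∎

By this proof and (F2), along a smooth family of paths $P$ is smooth and $V$ is piecewise smooth in all variables.

### 2.2 Geodesic Equation on the Shape Manifold

The next lemma contains the cancellation on which minimality rests. We will use the identity

$$\int\Delta\psi\;b\cdot\nabla\psi=\int\tfrac12|\nabla\psi|^2\operatorname{div}b-\nabla\psi\cdot(\nabla b)\nabla\psi,\qquad b\in C_c^1(D,\mathbb R^2). \tag{3}$$

**Lemma 2.3.** *Let $p\in C_c^2(D)$ and $g=\Delta\psi$ as above. Then $V(p,g)=p\nabla\psi+U$, where*

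$$\|U\|_a\le C\|p\|_{C^2}\|g\|_{-1}.$$

*Moreover,*

$$\Big|\,\|V(p,g)\|_a^2-\int p^2g^2\Big|\le C\|p\|_{C^2}^2\|g\|_{-1}^2 .$$

*Proof.* The field $W_0=p\nabla\psi\in H_0^1$ has divergence $pg+\nabla p\cdot\nabla\psi$ and curl $\nabla^\perp p\cdot\nabla\psi$. Thus

$$a(U,W)=\int g\,\nabla p\cdot W-(\nabla p\cdot\nabla\psi)\operatorname{div}W-\kappa(\nabla^\perp p\cdot\nabla\psi)\operatorname{curl}W .$$

Since $\nabla p\cdot W\in H_0^1$, the first estimate follows. Next,

$$\begin{aligned}\|V(p,g)\|_a^2&=2a(V(p,g),W_0)-\|W_0\|_a^2+\|U\|_a^2\\&=\int\big[p^2g^2+2g\,p\nabla p\cdot\nabla\psi-(\nabla p\cdot\nabla\psi)^2-\kappa(\nabla^\perp p\cdot\nabla\psi)^2\big]+\|U\|_a^2 .\end{aligned}$$

Applying (3) with $b=p\nabla p$ gives the second estimate. ∎

**Definition 2.1.** A *generalized path* consists of a measurable function $\tilde\chi\colon[0,1]\times D\to\{0,1\}$ and a field $\tilde V\in L^2(0,1;H_0^1)$ with the following property. For each $f\in C^\infty([0,1]\times\overline D)$, the function $t\mapsto\int f\tilde\chi$ is absolutely continuous with derivative $\int\tilde\chi\,(\partial_tf+\operatorname{div}(f\tilde V))$. Its energy is $\mathcal E(\tilde V)$.

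Every piecewise smooth path in $\mathcal U$ is a generalized path with the same energy.

**Lemma 2.4.** *Let $u(t)$ be a smooth path, and let $p\in C_c^\infty([0,1]\times D)$ agree with its momentum on $u(t)$. Put $\sigma=\operatorname{div}V-p\chi$ and*

$$\rho=\partial_tp+V\cdot\nabla p+p(\sigma+p/2).$$

*Let $(\tilde\chi,\tilde V)$ be a generalized path such that $g=\tilde\chi-\chi$ vanishes at $t=0$ and $t=1$. With $X=\tilde V-V(p,\tilde\chi)$,*

$$\Big|\mathcal E(\tilde V)-\mathcal E(V)-\frac12\int_0^1\|X\|_a^2+\int_0^1\!\!\int_D\rho g\Big|\le C\int_0^1\|p\|_{C^2}^2\|g\|_{-1}^2 . \tag{4}$$

*Proof.* We have

$$\frac{d}{dt}\int pg=\int g\,\partial_tp+a(V(p,\tilde\chi),\tilde V)-\|V\|_a^2.$$

Integrating in time and completing the square gives

$$\mathcal E(\tilde V)-\mathcal E(V)-\frac12\int_0^1\|X\|_a^2=-\int_0^1\Big[\int g\,\partial_tp+\tfrac12\|V(p,\tilde\chi)\|_a^2-\tfrac12\|V\|_a^2\Big].$$

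Since $V(p,\tilde\chi)=V+V(p,g)$, the bracket equals

$$\int g\,(\partial_tp+V\cdot\nabla p+p\sigma+p^2\chi)+\tfrac12\|V(p,g)\|_a^2 .$$

Now apply Lemma 2.3 and the identity $2\chi g+g^2=\tilde\chi^2-\chi^2=g$. ∎

**Lemma 2.5.** *Geodesics are exactly the paths traced by smooth solutions of*

$$\dot z=V_P\circ z,\qquad\dot P=-P\,\langle\operatorname{div}V_P\rangle\circ z. \tag{5}$$

*Every initial shape and velocity determine a unique maximal geodesic. It exists as long as the solution of (5) exists in $\mathcal O^0\times C^\alpha$, and it depends continuously on the data in $C^\infty$.*

*Proof.* Apply (4) to a smooth variation with parameter $s$ and normal variation field $\beta$. By (1), $\|g\|_{-1}=O(s)$. The field $X$ is generated by the difference between the varied momentum and the trace of $p$, so $\|X\|_a=O(s)$. Since $\rho$ is continuous, the first variation of the energy is $-\int_0^1\int_{u(t)}\rho\beta$. The path is therefore a geodesic if and only if $\rho=0$ on $u(t)$.

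Any smooth path can be parametrized so that $\dot z=V\circ z$. By (2), the condition $\rho\circ z=0$ is then the second equation in (5).

By Lemma 2.2, (5) has a smooth local flow on $\mathcal O^0\times C^\alpha$. This flow commutes with the shifts $\theta\mapsto\theta+s$. For smooth data, $s\mapsto(z_0,P_0)(\cdot+s)$ is a smooth curve in that space. Hence $(t,s)\mapsto(z,P)(t,\theta+s)$ is smooth on the whole interval of existence. By the chain rule, its derivatives depend continuously on the data in $C^\infty$. ∎

### 2.3 Minimality of Geodesics

**Theorem 2.1.** *Every $u_*\in\mathcal U$ has a $C^\infty$-neighborhood $\mathcal N$ and a constant $c>0$ with the following property. Any $u^0,u^1\in\mathcal N$ are joined by a geodesic $u(t)$, $0\le t\le1$, such that every generalized path with the same initial and final sets satisfies*

$$\mathcal E(\tilde V)\ge\mathcal E(V)+c\sup_{0\le t\le1}\int_D|\tilde\chi(t)-\chi(t)|\operatorname{dist}(x,u(t))\,dx. \tag{6}$$

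*Up to reparametrization, this geodesic is the unique shortest path from $u^0$ to $u^1$ in all of $\mathcal U$. Moreover, sufficiently short arcs around any point of any geodesic are unique shortest paths.*

*Proof.* Let $z_*$ parametrize $u_*$. Choose $\vartheta_*\in C^\infty(\overline D)$ that is the signed distance near $u_*$, is negative inside the obstacles, and is positive on the rest of $\overline D\setminus u_*$. For smooth $z$ near $z_*$, put

$$\Phi_z=\mathrm{id}+\operatorname{Ext}(z-z_*),\qquad\vartheta_z=\vartheta_*\circ\Phi_z^{-1},$$

where $\operatorname{Ext}$ now refers to $z_*$. The zero set of $\vartheta_z$ is $z(\mathbb S)$.

**Part 1: A connecting geodesic.** Parametrize $u^0,u^1$ by $z_0,z_1$ close to $z_*$ in $C^\infty$. We solve

$$\vartheta_{z_1}\circ z(1;z_0,P_0)=0\quad\text{in }C^{1,\alpha}(\mathbb S)$$

for $P_0\in C^\alpha$, where $z(t;z_0,P_0)$ comes from the flow of (5). The left side is smooth in $(z_0,P_0)\in\mathcal O^0\times C^\alpha$ near $(z_*,0)$. It and all its derivatives depend continuously on $z_1\in C^\infty$. At $z_0=z_1=z_*$ and $P_0=0$, it vanishes and has $P_0$-derivative $S_{u_*}$.

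By (F2), the implicit function theorem gives a unique small solution $P_0=\mathcal P(z_0,z_1)$. It is smooth in $z_0$, with derivatives that are continuous in $(z_0,z_1)$. By uniqueness,

$$P_0(\cdot+s)=\mathcal P(z_0(\cdot+s),z_1)\quad\text{for small }s.$$

Differentiating in $s$ shows that $P_0$ is smooth and tends to zero in $C^\infty$ as $z_0,z_1\to z_*$. The embedding $z(1)$ is close to $z_*$ and has its image in $u^1$, so it parametrizes $u^1$.

By Lemma 2.5, for any $\varepsilon\in(0,1)$ we can choose $\mathcal N$ so that

$$\|z-z_*\|_{C^4([0,1]\times\mathbb S)}+\|P\|_{C^4([0,1]\times\mathbb S)}\le\varepsilon. \tag{7}$$

We show that (7) implies (6) for small $\varepsilon$. The constants below may depend on $u_*$, but not on $\varepsilon$ or the competitor.

**Part 2: The error functional.** Put $p=(\operatorname{Ext}P)\circ\Phi_{z(t)}^{-1}$, $\vartheta=\vartheta_{z(t)}$, and $g=\tilde\chi-\chi$. Then $|\vartheta|$ is comparable to $\operatorname{dist}(\cdot,u(t))$. Since $g\le0$ inside the obstacles and $g\ge0$ outside,

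$$E(t):=\int\vartheta g=\int|\vartheta||g|.$$

By Lemma 2.2, the piecewise $C^2$-norm of $V$ is at most $C\varepsilon$. The functions $\rho$ and $\partial_t\vartheta+V\cdot\nabla\vartheta$ are continuous, piecewise $C^1$, and zero on $u(t)$. Therefore

$$|\rho|\le C\varepsilon|\vartheta|,\qquad|\partial_t\vartheta+\operatorname{div}(\vartheta V)|\le C|\vartheta|. \tag{8}$$

We also claim that

$$\|g\|_{-1}^2+\|\vartheta g\|_2^2\le CE. \tag{9}$$

Only the first term needs proof. Use tubular coordinates $(\theta,r)$ around $u_*$, transported by $\Phi_{z(t)}$. As $|g|\le1$, each normal segment satisfies

$$\Big(\int|g|\,dr\Big)^2\le4\int|r||g|\,dr.$$

For $f\in H_0^1$, the one-dimensional Sobolev inequality gives $\int\sup_r|f|^2\,d\theta\le C\|f\|_{H^1}^2$. The tube thus contributes at most $C\sqrt E\,\|f\|_{H^1}$ to $|\int fg|$. Outside the tube, $|\vartheta|$ is bounded below, so the integral of $g^2$ there is at most $CE$. This proves (9).

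**Part 3: Evolution of the error.** Since $\vartheta=0$ on $u(t)$, we have $\int\chi\operatorname{div}(\vartheta W)=0$ for all $W\in H_0^1$. Hence

$$E'=\int g\,\big(\partial_t\vartheta+\operatorname{div}(\vartheta\tilde V)\big).$$

In the notation of Lemmas 2.3 and 2.4,

$$\tilde V=V+p\nabla\psi+U+X.$$

By (8), the terms containing $\partial_t\vartheta$ and $V$ contribute at most $CE$. By (3) and (9),

$$\int g\operatorname{div}(\vartheta p\nabla\psi)=\int\vartheta pg^2+\int\Delta\psi\,\nabla(\vartheta p)\cdot\nabla\psi\le CE.$$

For $W=U+X$, estimate (9) and Lemma 2.3 give

$$\int g\operatorname{div}(\vartheta W)\le C\big(\|\vartheta g\|_2+\|g\|_{-1}\big)\|W\|_a\le C\sqrt E\,\big(\sqrt E+\|X\|_a\big).$$

Thus $E'\le CE+\|X\|_a^2$. Since $E(0)=0$, Gronwall's inequality yields $\sup E\le C_1\int_0^1\|X\|_a^2$. Inserting (8) and (9) into (4), we find

$$\mathcal E(\tilde V)-\mathcal E(V)\ge\frac12\int_0^1\|X\|_a^2-C\varepsilon\sup E\ge\Big(\frac1{2C_1}-C\varepsilon\Big)\sup E .$$

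This is (6) for small $\varepsilon$.

A path of length $\ell$, run at constant speed, is a generalized path of energy $\ell^2/2$. So (6) gives minimality and uniqueness. Finally, if $(z,P)$ solves (5), so does $t\mapsto(z,\tau P)(t_0+\tau t)$. For short arcs around a given point $u_*$ of a geodesic, this rescaled solution satisfies (7). ∎

### 2.4 Uniform Existence of Geodesics

The iterates of a shape optimization method may develop high curvature and thin necks. A useful existence time must not depend on such features.

**Theorem 2.2.** *For every compact $K\subset D$, there are $\varepsilon_0,C>0$, depending only on $D,\kappa,N,K$, with the following property. Let $u\in\mathcal U$ be arbitrary. Suppose that $P_0\in C^\infty(u)$ has an extension $\mathbf p^0$ supported in $K$ with*

$$\varepsilon:=\|\mathbf p^0\|_{W^{1,\infty}}\le\varepsilon_0 .$$

*Then the geodesic $\exp_u(tS_uP_0)$ exists in $\mathcal U$ for $0\le t\le1$. Its momentum has Lipschitz extensions $\mathbf p(t)$ such that, with $D_t=\partial_t+V\cdot\nabla$,*

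$$\|\mathbf p\|_{W^{1,4}}+\|V\|_{W^{1,4}}\le C\varepsilon,\qquad\|D_t\mathbf p\|_{W^{1,4}}\le C\varepsilon^2. \tag{10}$$

*Proof.* Let $[0,T^*)$ be the maximal interval for (5). We consider times $t<T^*$ with $t\le1$. The flow $\phi_t$ of $V$ is bi-Lipschitz and piecewise smooth, and $z(t)=\phi_t\circ z(0)$.

**Part 1: Extension of the momentum.** In the closure of each of the $N+1$ moving regions, solve the ordinary differential equations

$$D_tp_i=-p_i\big(\operatorname{div}V-\mathbf p\cdot\boldsymbol\chi+p_i/2\big),\qquad\mathbf p(0)=\mathbf p^0. \tag{11}$$

By (2) and (5), the function $P$ solves the equation for $p_l$ on both sides of $u_l(t)$. So both traces of $p_l$ there equal $P$. For $i\ne l$, the two equations for $p_i$ on $u_l(t)$ then coincide. As long as $\mathbf p$ stays bounded, it is therefore continuous and Lipschitz, and it extends $P$. Equation (11) becomes

$$D_tp_i=Q_i:=-p_i(\sigma+p_i/2).$$

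**Part 2: Estimates independent of the shape.** Fix a compact neighborhood $K'\subset D$ of $K$, and put

$$q(t)=\frac8{1+t},\qquad\nu(t)=\|\nabla\mathbf p(t)\|_{q(t)} .$$

The function $\nu$ is continuous. Suppose that $\nu\le\delta$ and $\operatorname{supp}\mathbf p\subset K'$ on $[0,T]$. Lemma 2.1 and Sobolev embedding give

$$\|\mathbf p\|_\infty+\|\operatorname{div}V\|_\infty+\|\operatorname{curl}V\|_\infty\le C\nu,\qquad\|Q\|_{W^{1,q(t)}}\le C\nu^2 .$$

By (F3), $\|\nabla V\|_r\le Cr\delta$ for all $r\ge2$. For small $\delta$, summing the exponential series yields

$$\int_De^{8|\nabla V|}\le C. \tag{12}$$

For small $\delta$, the Jacobians of $\phi_t$ also lie in $[1/2,2]$, and $\operatorname{supp}\mathbf p\subset\phi_t(K)$ stays in the interior of $K'$.

We have $D_t\nabla p_i=\nabla Q_i-(\nabla V)^\top\nabla p_i$ almost everywhere. Setting $e_{s,t}=\exp\int_s^t|\nabla V(\tau)|\circ\phi_\tau\,d\tau$, we get

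$$|\nabla\mathbf p(t)|\circ\phi_t\le e_{0,t}|\nabla\mathbf p^0|+\int_0^te_{s,t}\,|\nabla Q(s)|\circ\phi_s\,ds.$$

For $r=8/(t-s)$, Jensen's inequality in time and (12) show that $\|e_{s,t}\|_r\le C$. Since $1/q(t)=1/q(s)+1/r$, Hölder's inequality gives

$$\nu(t)\le C_2\varepsilon+C_2\int_0^t\nu(s)^2\,ds,$$

with $C_2$ independent of $u$ and of small $\delta$.

Choose $\delta\le1/(2C_2)$ and $\varepsilon_0\le\delta/(4C_2)$, with $\varepsilon_0$ also so small that $\nu(0)<\delta$. Then $\nu\le2C_2\varepsilon\le\delta/2$ on $[0,T]$. By continuity, $\mathbf p$ exists and (10) and (12) hold at all times under consideration.

**Part 3: Persistence of regularity.** Constants may now depend on $u$. Choose finitely many smooth fields $Y^k$ on $\overline D$ that are tangent to $u\cup\partial D$ and have no common zero. We require $Y^1\circ z(0)=\partial_\theta z(0)$. Transport them by

$$Y^k(t)\circ\phi_t=(\nabla\phi_t)Y^k(0),\qquad\text{so that}\qquad U^k:=D_tY^k=(\nabla V)Y^k.$$

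Only tangential derivatives are taken on the interfaces. Hence $Y^k$ and $U^k$ are continuous and piecewise smooth, and $U^k=0$ on $\partial D$. Put

$$L=1+\|\nabla V\|_\infty,\qquad y=\sum_k\|Y^k\|_{W^{1,4}},\qquad m=\min_x\max_k|Y^k(x)| .$$

Off the interfaces,

$$\operatorname{div}U^k=Y^k\cdot\Big(\nabla\sigma+\sum_i\chi_i\nabla p_i\Big)+O(|\nabla V||\nabla Y^k|),$$

$$\operatorname{curl}U^k=Y^k\cdot\nabla\operatorname{curl}V+O(|\nabla V||\nabla Y^k|).$$

By (F3), (10), and Lemma 2.1,

$$\|U^k\|_{C^{1/2}}\le C\|U^k\|_{W^{1,4}}\le CLy. \tag{13}$$

Fix $x\notin u(t)$ and choose $k$ with $|Y^k(x)|\ge m$. A $2\times2$ matrix is determined by its trace, its antisymmetric part, and its value on one unit vector. Thus

$$|\nabla V(x)|\le C+C\,|U^k(x)|/|Y^k(x)|.$$

Let $r=(c\,m/y)^2$ with a small constant $c$. On $B_r(x)\cap D$ we have $|Y^k|\le2|Y^k(x)|$. By (12) and Jensen's inequality, the mean of $|\nabla V|$ over this set is at most $C\log(e/r)$. Comparing $U^k(x)$ with its mean and using (13), we obtain

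$$|U^k(x)|/|Y^k(x)|\le C\log(e/r)+CcL .$$

Take the supremum over $x$ and choose $c$ so small that the last term is absorbed. This gives

$$L\le C\log(e+y/m). \tag{14}$$

From $D_t\nabla Y^k=\nabla U^k-\nabla Y^k\nabla V$, estimate (13), and the Jacobian bounds, we get $y(t)\le Cy(0)+C\int_0^tLy$. Also $m(t)\ge m(0)\exp(-\int_0^tL)$. Gronwall's inequality and (14) imply

$$L(t)\le C+C\int_0^tL.$$

So $L$ and $y$ are bounded.

The maps $\phi_t$ are therefore uniformly bi-Lipschitz on $\overline D$. The functions $\partial_\theta z=Y^1\circ z$ and $P$ are bounded in $C^{1/2}$. Since $\alpha<1/2$, the solution stays in a compact subset of $\mathcal O^0\times C^\alpha$. This excludes $T^*\le1$, and Lemma 2.5 completes the proof. ∎

### 2.5 Vanishing of the Injectivity Radius

The Lipschitz norm in Theorem 2.2 cannot be replaced by the Riemannian norm.

**Theorem 2.3.** *For every $x_0\in D$, there is a geodesic $u(t)$, $0<t\le t_0$, of speed $2\sqrt\pi$ whose first curve shrinks to $x_0$ as $t\downarrow0$. In particular, $i(\mathcal U)=0$.*

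*Proof.* It suffices to treat $N=1$. Further curves can be added at time $t_0$ with zero momentum and carried along by the flow.

We identify $\mathbb R^2$ with $\mathbb C$. The Green's matrix of $a$ is $G_0(x-x')+G_1(x,x')$, where $G_1$ is smooth on $D\times D$. The Kelvin matrix $G_0$ is rotation equivariant and satisfies, for a constant $c_\kappa$,

$$G_0(tx)=G_0(x)-c_\kappa(\log t)I,\qquad\operatorname{div}(G_0(x)v)=-\frac{x\cdot v}{2\pi|x|^2}.$$

For a curve $Z$ with density $\Pi$, write $d\mathbf m=\Pi\,\mathbf n\,ds$ and

$$F=\int d\mathbf m,\qquad\mathcal S=\int G_0(Z-Z')\,d\mathbf m',\qquad\mathcal K_Z\Pi=\int\frac{(Z'-Z)\cdot d\mathbf m'}{2\pi|Z'-Z|^2}.$$

Primes mark the integration variable. Gauss's identity gives $\mathcal K_Z1=1/2$.

Substitute $z=x(t)+tZ$ and $P=\Pi/t$. Then (5) holds provided that

$$\dot x=\big(G_1(x,x)-c_\kappa\log t\big)F,\qquad t\,\partial_t(Z,\Pi)=\mathcal F(Z,\Pi)+t\,\mathcal R, \tag{15}$$

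where $\mathcal F=(\mathcal S-Z,\ \Pi-\Pi\mathcal K_Z\Pi)$ and

$$\mathcal R=\Big(\int\frac{G_1(z,z')-G_1(x,x)}t\,d\mathbf m',\ \ -\Pi\int\operatorname{div}_zG_1(z,z')\,d\mathbf m'\Big).$$

The map $\mathcal R$ is smooth in $(t,x,Z,\Pi)$, including at $t=0$. The map $\mathcal F$ is smooth in $C^{1,\alpha}\times C^\alpha$ near the unit circle. This follows by applying Lemma 2.2 in a large disc and subtracting the smooth part of its kernel.

For $\Pi=2$, the field $\mathcal S$ is the gradient of the Newtonian potential whose Laplacian is twice the indicator function of the interior of $Z$. Inside the unit circle, this gradient is the identity map. Hence $(e^{i\theta},2)$ is a zero of $\mathcal F$. It is also a zero of $F$.

Let $A$ be the derivative of $\mathcal F$ at this point, and let $\mathsf M$ denote the mean value over the circle. Split $\delta Z=(\beta_1+i\beta_2)e^{i\theta}$ into normal and tangential parts.

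* The second component of $\mathcal F(Z,2)$ vanishes for every $Z$. On the circle, $\mathcal K_Z=\mathsf M/2$. The second component of $A$ is therefore $-\mathsf M\,\delta\Pi$.
* Under a normal variation $\beta_1$, moving the evaluation point changes the normal part of $\mathcal S$ by $\beta_1$. The added layer of density $2\beta_1$ contributes its interior normal derivative $-\beta_1+\mathsf M\beta_1$. The normal part of $\mathcal S-Z$ thus changes by $(\mathsf M-I)\beta_1$.
* Tangential variations are reparametrizations and lie in the kernel of $A$.

In the variables $(\delta\Pi,\beta_1,\beta_2)$, the bounded operator $A$ is triangular with diagonal blocks $-\mathsf M$, $\mathsf M-I$, and $0$. Each is the negative of a projection. Consequently,

$$\|e^{\tau A}\|\le C(1+\tau)^2,\qquad\tau\ge0 .$$

Put $y=(Z,\Pi)-(e^{i\theta},2)$ and write $\mathcal F=Ay+\mathcal Q(y)$, so that $\mathcal Q$ vanishes to second order at $0$. Consider

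$$y(t)=\int_0^te^{\log(t/s)A}\big(\mathcal Q(y)+s\mathcal R\big)\frac{ds}s,\qquad x(t)=x_0+\int_0^t\big(G_1(x,x)-c_\kappa\log s\big)F\,ds$$

for continuous functions with finite norm $\sup_{0<t\le t_0}(\|y\|+|x-x_0|)/t$. We have $F=O(\|y\|)$ and $\int_0^t(1+\log(t/s))^2ds=5t$. The right-hand sides therefore map $(0,x_0)$ to an element whose norm is bounded independently of $t_0$. On any fixed ball, their Lipschitz constant is $O(t_0|\log t_0|)$. For small $t_0$, the contraction principle gives a solution of (15).

To see that it is smooth in $\theta$, repeat the construction with $z=x+te^{i\varphi}Z$. The angle $\varphi$ enters only through $F$ and $\mathcal R$, and it does so smoothly. Hence the fixed point is smooth in $\varphi$. Uniqueness gives

$$Z_0(t,\theta+\varphi)=e^{i\varphi}Z_\varphi(t,\theta),\qquad\Pi_0(t,\theta+\varphi)=\Pi_\varphi(t,\theta).$$

So the solution is smooth in $\theta$, and by Lemma 2.5 it is a geodesic.

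Its squared speed $\int\dot z\cdot d\mathbf m$ is constant and tends to $4\pi$ as $t\downarrow0$. The reversed geodesic from $u(t)$ leaves $\mathcal U$ after length $2\sqrt\pi\,t$. Thus $i_{u(t)}\le2\sqrt\pi\,t$. ∎

## 3 Application to Stochastic Optimization

By Theorem 2.3, the convergence results of [16] do not apply to $(\mathcal U,\mathcal G)$. We now analyze the same algorithm by means of Theorem 2.2. Fix a compact set $K\subset D$.

**Definition 3.1.** A function $F\colon\mathcal U\to\mathbb R$ is *$\Lambda$-regular* if $|F|\le\Lambda$ and the following holds. For each $u$ there is a density $\mathbf f=(f_1,\dots,f_N)$, supported in $K$, with smooth traces $f_i|_{u_i}$ and $\|\mathbf f\|_{W^{2,4}}\le\Lambda$, such that

$$\Big|F(\tilde u)-F(u)-\int_D\mathbf f\cdot(\tilde{\boldsymbol\chi}-\boldsymbol\chi)\Big|\le\Lambda\|\tilde{\boldsymbol\chi}-\boldsymbol\chi\|_{-1}^2\qquad\forall\tilde u\in\mathcal U .$$

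By (1), such a function has a Riemannian gradient $\nabla F(u)$, and $\mathbf f$ extends its momentum.

**Assumption 1.** The functions $J(\cdot,\xi)$, for all $\xi$, and $h_1,\dots,h_n$ are $\Lambda$-regular with a common $\Lambda$. The function $J$ and its gradient are jointly measurable.

We write $\mathcal L(u,\lambda)=j(u)+\lambda^\top\mathbf h(u)$. The gradient $\nabla j=\mathbb E[\nabla J]$ is taken in the Hilbert completion of $T_u\mathcal U$. The projection onto $\mathcal C$ is denoted by $\pi_{\mathcal C}$.

**Algorithm 1** (from [16]). Choose $u^1\in\mathcal U$, $\mu_1>0$, $\gamma>1$, $\tau\in(0,1)$, and a bounded set $B\subset\mathbb R^n$. For $k=1,2,\dots$:

1. Choose $w^k\in B$, a step size $t_k$, an iteration limit $N_k$, and a batch size $m_k\ge1$. Put
$$F_k(u,\xi)=J(u,\xi)+\tfrac{\mu_k}2\operatorname{dist}_{\mathcal C}\big(\mathbf h(u)+w^k/\mu_k\big)^2 .$$
2. Draw $R_k$ independently and uniformly from $\{1,\dots,N_k\}$. Starting at $u^k$, take $R_k$ steps
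$$v\mapsto\exp_v\Big(-\frac{t_k}{m_k}\sum_{s=1}^{m_k}\nabla F_k(v,\xi^s)\Big)$$
with fresh independent samples. Call the result $u^{k+1}$.
3. Put $y^{k+1}=\pi_{\mathcal C}(\mathbf h(u^{k+1})+w^k/\mu_k)$ and
$$\lambda^{k+1}=w^k+\mu_k\big(\mathbf h(u^{k+1})-y^{k+1}\big),\qquad H_{k+1}=|\mathbf h(u^{k+1})-y^{k+1}|.$$
4. Set $\mu_{k+1}=\mu_k$ if $k=1$ or $H_{k+1}\le\tau H_k$. Otherwise set $\mu_{k+1}=\gamma\mu_k$.

Let $\mathcal F_k$ be the $\sigma$-algebra generated by the history up to and including step 1 of iteration $k$.

### 3.1 Convergence of the Inner Loop

**Lemma 3.1.** *Let $F$ be $\Lambda$-regular, and let $u,P_0,\varepsilon$ be as in Theorem 2.2. With $\beta=S_uP_0$,*

$$\big|F(\exp_u\beta)-F(u)-\mathcal G_u(\nabla F(u),\beta)\big|\le C\Lambda\varepsilon^2,$$

*where $C$ depends only on $D,\kappa,N,K$.*

*Proof.* Let $\mathbf f$ be the density at $u$. By (1) and (10), the remainder in Definition 3.1 is at most $C\Lambda\varepsilon^2$. Along the geodesic, put

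$$\ell_{\mathbf f}(W)=\sum_i\int_{D_i(t)}\operatorname{div}(f_iW),\qquad\Psi(t)=\frac d{dt}\int\mathbf f\cdot\boldsymbol\chi(t)=\ell_{\mathbf f}(V).$$

Since $\Psi(0)=\mathcal G_u(\nabla F(u),\beta)$, it suffices to show that $|\Psi'|\le C\Lambda\varepsilon^2$.

Pull back the forms $a$, $\ell_{\mathbf f}$, and $\ell_{\mathbf p}$ by $\phi_t$. They become continuously differentiable in $t$, and $\Psi=\ell_{\mathbf f}\,a^{-1}\ell_{\mathbf p}$. With $V_{\mathbf f}=V(\mathbf f,\boldsymbol\chi(t))$, we obtain

$$\Psi'=\dot\ell_{\mathbf f}(V)+\dot\ell_{\mathbf p}(V_{\mathbf f})-\dot a(V_{\mathbf f},V).$$

The dots denote derivatives with $W\circ\phi_t$ held fixed for each argument $W$. Explicitly,

$$\dot\ell_{\mathbf f}(W)=\sum_i\int_{D_i(t)}\operatorname{div}(W D_tf_i)+\operatorname{div}V\operatorname{div}(f_iW)-\operatorname{tr}\big(\nabla(f_iW)\nabla V\big).$$

Hence

$$|\dot\ell_{\mathbf f}(W)|\le C\big(\|D_t\mathbf f\|_{W^{1,4}}+\|\mathbf f\|_{W^{1,4}}\|V\|_{W^{1,4}}\big)\|W\|_a,$$

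and the same bound holds with $\mathbf p$ in place of $\mathbf f$. Similarly, $|\dot a(V_{\mathbf f},V)|\le C\|V_{\mathbf f}\|_a\|\nabla V\|_4^2$.

We have $\|V_{\mathbf f}\|_a\le C\Lambda$, and $D_tf_i=V\cdot\nabla f_i$ has $W^{1,4}$-norm at most $C\Lambda\varepsilon$. By (10), each of the three terms in $\Psi'$ is bounded by $C\Lambda\varepsilon^2$. ∎

The random stopping argument of Ghadimi and Lan [17] now applies.

**Theorem 3.1.** *Under Assumption 1, there are $c,C>0$, independent of $u^1$ and $k$, such that the following holds for $t_k=c/(\mu_k\sqrt{N_k})$. Every step of Algorithm 1 is defined and produces an element of $\mathcal U$, and*

$$\mathbb E\big[\|\nabla_u\mathcal L(u^{k+1},\lambda^{k+1})\|_{\mathcal G}^2\,\big|\,\mathcal F_k\big]\le\frac{C\mu_k^2}{\sqrt{N_k}}. \tag{16}$$

*Proof.* The function $\Theta(y)=\frac{\mu_k}2\operatorname{dist}_{\mathcal C}(y+w^k/\mu_k)^2$ has a $\mu_k$-Lipschitz gradient. On the bounded range of $\mathbf h$, both $\Theta$ and $\nabla\Theta$ are bounded by $C\mu_k$. Definition 3.1 also gives $|\mathbf h(\tilde u)-\mathbf h(u)|\le C\|\tilde{\boldsymbol\chi}-\boldsymbol\chi\|_{-1}$. By Taylor's formula, $F_k(\cdot,\xi)$ is $C\mu_k$-regular.

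The momentum of each step therefore has an extension supported in $K$ with $W^{1,\infty}$-norm at most $C\mu_kt_k\le Cc$. For small $c$, Theorem 2.2 shows that the step exists.

Let $v^0=u^k,v^1,\dots$ be the inner iterates, continued beyond $R_k$, and let $f_k=\mathbb E_\xi[F_k(\cdot,\xi)]$. The expectations below are conditional on $\mathcal F_k$. Average Lemma 3.1 over $\xi$ and use that the sampled gradient is unbiased. This gives

$$\mathbb E f_k(v^{l+1})\le\mathbb E f_k(v^l)-t_k\,\mathbb E\|\nabla f_k(v^l)\|_{\mathcal G}^2+C\mu_k^3t_k^2 .$$

Summing over $0\le l\le N_k$ and using $|f_k|\le C\mu_k$, we get

$$\mathbb E\|\nabla f_k(v^{R_k})\|_{\mathcal G}^2\le\frac{C\mu_k}{t_kN_k}+C\mu_k^3t_k\le\frac{C\mu_k^2}{\sqrt{N_k}} .$$

Finally, $\nabla\Theta(\mathbf h(u^{k+1}))=\lambda^{k+1}$, so $\nabla f_k(u^{k+1})=\nabla_u\mathcal L(u^{k+1},\lambda^{k+1})$. ∎

### 3.2 Convergence of the Outer Loop

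Given (16), the outer loop is treated by the standard arguments for safeguarded methods [16, 20].

**Theorem 3.2.** *In the setting of Theorem 3.1, let $N_k\ge k^4\mu_k^4$. Then, almost surely, $\|\nabla_u\mathcal L(u^k,\lambda^k)\|_{\mathcal G}\to0$ and one of the following holds.*

1. *The penalties $\mu_k$ are bounded, the multipliers are bounded, and the Karush–Kuhn–Tucker residual tends to zero:*
$$\|\nabla_u\mathcal L(u^k,\lambda^k)\|_{\mathcal G}+\big|\mathbf h(u^k)-\pi_{\mathcal C}(\mathbf h(u^k)+\lambda^k)\big|\to0 .$$
2. *We have $\mu_k\to\infty$ and $\|\nabla(\operatorname{dist}_{\mathcal C}^2\circ\,\mathbf h)(u^k)\|_{\mathcal G}\to0$.*

*Proof.* By (16), the sum of the squared gradient norms has finite expectation. Its terms therefore tend to zero almost surely.

**Case 1: Bounded penalties.** Eventually $H_{k+1}\le\tau H_k$, so $H_k\to0$. Since $|\lambda^{k+1}-w^k|=\mu_kH_{k+1}$, the multipliers are bounded. The vector $\lambda^{k+1}$ is normal to $\mathcal C$ at $y^{k+1}$. Hence the nonexpansive map $y\mapsto y-\pi_{\mathcal C}(y+\lambda^{k+1})$ vanishes at $y^{k+1}$. Its value at $\mathbf h(u^{k+1})$ thus has norm at most $H_{k+1}$.

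**Case 2: Unbounded penalties.** We have

$$\lambda^{k+1}/\mu_k=(I-\pi_{\mathcal C})(\mathbf h(u^{k+1}))+O(1/\mu_k).$$

The gradients of $j$ and $h_1,\dots,h_n$ are uniformly bounded. Dividing $\nabla_u\mathcal L(u^{k+1},\lambda^{k+1})$ by $\mu_k$ and using $\nabla\operatorname{dist}_{\mathcal C}^2=2(I-\pi_{\mathcal C})$ proves the claim. ∎

### 3.3 A Flow Problem under Uncertainty

We verify Assumption 1 for a Brinkman version [6] of the tracking problem in [16]. Let $0\le\zeta\in C_c^\infty(D)$ be a cutoff that equals one on the design region. Put $K=\operatorname{supp}\zeta$ and fix $b>0$. The velocity $\mathbf q$ solves

$$-\Delta\mathbf q+b\zeta\chi\mathbf q+\nabla\varpi=0,\qquad\operatorname{div}\mathbf q=0,\qquad\mathbf q|_{\partial D}=\mathbf g_\xi .$$

The boundary data $\mathbf g_\xi$ are smooth, have zero net flux, are measurable in $\xi$, and are uniformly bounded in $C^2$. For a smooth target $\bar{\mathbf q}$, let $J(u,\xi)=\|\mathbf q-\bar{\mathbf q}\|_2^2$.

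**Shape derivative.** Let $\boldsymbol\varphi$ solve the same system with force $2(\mathbf q-\bar{\mathbf q})$ and zero boundary values. Since $0\le\chi\le1$, the energy estimate and $L^4$-regularity for the Stokes system bound $\mathbf q$ and $\boldsymbol\varphi$ in $W^{2,4}\subset C^1$, uniformly in $u$ and $\xi$. By transmission regularity, both fields are piecewise smooth.

For a second shape, put $g=\tilde\chi-\chi$. The difference $\mathbf e=\tilde{\mathbf q}-\mathbf q$ solves the system for $u$ with force $-b\zeta g\tilde{\mathbf q}$ and zero boundary values. Hence $\|\mathbf e\|_{H^1}\le C\|g\|_{-1}$. Testing with $\boldsymbol\varphi$ gives

$$J(\tilde u,\xi)-J(u,\xi)=-b\int\zeta g\,\mathbf q\cdot\boldsymbol\varphi-b\int\zeta g\,\mathbf e\cdot\boldsymbol\varphi+\|\mathbf e\|_2^2 .$$

The last two terms are $O(\|g\|_{-1}^2)$. So $J(\cdot,\xi)$ is regular, uniformly in $\xi$, with densities $f_i=-b\zeta\,\mathbf q\cdot\boldsymbol\varphi$.

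**Constraints.** For each obstacle, we may constrain the weighted volume $\int\zeta\chi_i$ and the nonlocal perimeter

$$\int\zeta\chi_i\big(1-\eta*(\zeta\chi_i)\big),$$

where $\eta$ is a Gaussian kernel. The volume is linear, with $i$-th density $\zeta$. The nonlocal perimeter has $i$-th density $\zeta(1-2\eta*(\zeta\chi_i))$. With $g_i=\tilde\chi_i-\chi_i$, its remainder is $-\int\zeta g_i\,\eta*(\zeta g_i)=O(\|g_i\|_{-1}^2)$.

Theorems 3.1 and 3.2 therefore apply to this problem from every initial configuration.

## 4 Conclusion

For constant Lamé parameters and a smooth hold-all domain, the Steklov–Poincaré manifold has unique shortest paths between $C^\infty$-close shapes, and these paths are smooth geodesics. Its injectivity radius is zero. What an optimization method needs instead is control of the geodesics generated by shape derivatives. Theorem 2.2 provides this control uniformly over all shapes when the derivatives have uniformly Lipschitz densities supported in a fixed compact set.

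The experiments in [16] use a square domain, a shape-dependent Lamé parameter, a retraction, no-slip obstacles, and the exact perimeter. We make no claim about that configuration. Theorem 3.2 concerns optimality residuals and does not assert that the iterates converge to a smooth shape.
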